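# Pivotal spectral limits of high dimensional rescaled sample correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, the law of the spectrum of $S_n\Sigma^{-1}$ does not involve $\Sigma$. The rescaled sample correlation matrix $\widehat R_nR^{-1}$ lacks this property: its central limit theorem (CLT) depends on $R$, and even the Marčenko–Pastur law can fail. We show that the cause is standardization by the sample variances. If the variances are instead estimated by maximum likelihood given $R$, the rescaled matrix obeys the Marčenko–Pastur and Tracy–Widom laws for every positive definite $R$, as $p/n\to y\in(0,\infty)$. Its leading eigenvalues match those of $S_n\Sigma^{-1}$ at the optimal rate $1/n$. After an explicit smoothing, its linear spectral statistics satisfy a single CLT for all $R$. Without smoothing, the limit is free of $R$ when the condition number is $o(n)$, and this order is sharp. Several of the results extend to elliptical populations. As an application, the likelihood ratio test of $R=R_0$ has the same null limit for every $R_0$.

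**Key words.** sample correlation matrix, matrix scaling, Tracy–Widom law, linear spectral statistics, elliptical structure, likelihood ratio test.

## 1. Introduction

Let $\mathbf y_1,\dots,\mathbf y_n$ be i.i.d. observations in $\mathbb R^p$ with positive definite covariance matrix $\Sigma$. Let $S_n$ be the sample covariance matrix with divisor $N=n-1$. The population and sample correlation matrices are
$$R=[\operatorname{diag}\Sigma]^{-1/2}\Sigma[\operatorname{diag}\Sigma]^{-1/2},\qquad \widehat R_n=[\operatorname{diag}S_n]^{-1/2}S_n[\operatorname{diag}S_n]^{-1/2}.$$

For $R=I_p$, Jiang [14] obtained the Marčenko–Pastur (M-P) law as the *limiting spectral distribution* (LSD) of $\widehat R_n$. In the same case, Bao, Pan and Zhou [5] and Pillai and Yin [20] proved the Tracy–Widom law.

The CLT for *linear spectral statistics* (LSS) of $\widehat R_n$ was proved in [10] for $R=I_p$ and in [19, 23] for $R$ of bounded norm. Zhou and Yin [26] allowed finitely many diverging spikes. Yin, Li, Tian and Zheng [22] studied $\widehat R_nR^{-1}$. Chen, Zheng and Zou [8], whose paper is our starting point, studied $\widehat R_nM$ with $\|R\|$, $\|M\|$ and $\|M^{-1}\|$ bounded. Zhao [24] removed all conditions on $R$ for one statistic, the Gaussian log determinant. In each of these theorems for general $R$, the limit depends on $R$.

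For testing $H_0:R=R_0$, the statistic $\operatorname{tr}(\widehat R_n-R_0)^2$ was used in [25], and $T_1=\operatorname{tr}(\widehat R_nR_0^{-1}-I_p)^2$ in [8, 22]. By Example 3.1 of [8], the limiting null variance of $T_1$ is
$$4y^2+8y^2\lim n^{-1}\operatorname{tr}(R_0-I_p)^2,\qquad y=\lim p/n. \tag{1.1}$$

Two scenarios show how strong the dependence on $R$ can be.

* **Scenario 1:** $R=(1-\rho)I_p+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in(0,1)$. Then (1.1) is infinite. For $y<1$, the variance of $\log\det(\widehat R_nR^{-1})$ is of order $n$ [24].
* **Scenario 2:** $R=\Gamma\Gamma^\top$, where $\Gamma$ is block diagonal and each block has rows $(1,0,0)$, $(0,1,0)$, $(c,c,\epsilon)$, with $2c^2+\epsilon^2=1$, $\epsilon>0$ and $n\epsilon^2\to0$. Then $\widehat R_nR^{-1}$ can fail to have an LSD (Example 2.1).

Nothing of this kind happens to $S_n\Sigma^{-1}$. We therefore ask whether the dependence on $R$ is the price of not knowing the variances, or only of the way they are estimated.

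Write $D_b$ for the diagonal matrix with diagonal $b$, and $\circ$ for the Hadamard product. The *likelihood-normalized* sample correlation matrix is
$$\widetilde R_n=D_r\widehat R_nD_r,\qquad r=\operatorname*{argmin}_{b\in(0,\infty)^p}\Big\{\tfrac12 b^\top(\widehat R_n\circ R^{-1})b-\sum_i\log b_i\Big\}. \tag{1.2}$$
The matrix $\widehat R_n\circ R^{-1}$ is positive definite even when $p>n$. Hence $r$ exists, is unique, and is characterized by
$$\operatorname{diag}(\widetilde R_nR^{-1})=I_p. \tag{1.3}$$

This construction is classical. It is a matrix scaling in the sense of Marshall and Olkin [17], and it standardizes the data by the maximum likelihood variances given $R$ (Styan [21]). For fixed $p$, Martín and Almaraz [18] based a score test on it, and Jennrich [13] obtained a chi-squared limit by a related linear correction. We are not aware of earlier work on its spectrum in high dimensions.

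Our main task is to show that $\widetilde R_nR^{-1}$ behaves like $S_n\Sigma^{-1}$ with no assumption on $R$. Following Fisher's treatment of scale families [9], we condition on the scale-invariant part of the data. The remaining randomness has a log-concave, nearly Gaussian law on a $p$-dimensional space of matrices. Rotation invariance then shows that this space is nearly orthogonal to the directions in which the eigenvalues move, whatever $R$ is.

Section 2 gives the LSD, and Section 3 treats the largest eigenvalues. Section 4 contains the CLTs. Section 5 concerns the elliptical structure. Section 6 applies the results to testing, and Section 7 contains the proofs.

## 2. Limiting spectral distribution of $\widetilde R_nR^{-1}$

We use the following assumptions.

**Assumption 1.** The observations are $N_p(\boldsymbol\mu,\Sigma)$.

**Assumption 2.** The observations are elliptical: $\mathbf y_j=\boldsymbol\mu+\varrho_j\Sigma^{1/2}\mathbf x_j$, where $\mathbf x_j$ is uniform on the unit sphere and independent of $\varrho_j>0$. Moreover, $\mathrm E\varrho_j^2=p$ and $\sup_p\mathrm E|(\varrho_j^2-p)/\sqrt p|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.

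**Assumption 3.** $y_N=p/N\to y\in(0,\infty)$.

**Assumption 4.** Each test function is the sum of a polynomial and a function in $C_c^\infty(\mathbb R)$, and is analytic near $[1_{\{y<1\}}(1-\sqrt y)^2,(1+\sqrt y)^2]$.

Any function analytic near this interval satisfies Assumption 4 after a smooth cutoff. The sequence of positive definite correlation matrices $R$ is arbitrary. Inequalities are asserted for $n\ge n_0$, and neither $n_0$ nor the constants $c,C$ depend on $\Sigma$.

Let $\widetilde\lambda_1\ge\dots\ge\widetilde\lambda_p$ be the eigenvalues of $\widetilde R_nR^{-1}$, and $\lambda_1\ge\dots\ge\lambda_p$ those of $S_n\Sigma^{-1}$. Let $F^y$ be the M-P law with index $y$.

**Theorem 2.1.** *Under Assumptions 1 and 3,*
$$\mathrm E\sum_{i=1}^p\big(\widetilde\lambda_i^{1/2}-\lambda_i^{1/2}\big)^2\le y_N+CN^{-1/2},$$
*and the empirical spectral distribution of $\widetilde R_nR^{-1}$ converges almost surely to $F^y$.*

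The usual normalization does not have this property.

**Example 2.1.** In Scenario 2, under Assumptions 1 and 3 with $y<1$, at least $p/3-o_P(p)$ eigenvalues of $\widehat R_nR^{-1}$ exceed any given constant.

## 3. Largest eigenvalues of $\widetilde R_nR^{-1}$

At the upper edge the approximation is much closer than Theorem 2.1 suggests.

**Theorem 3.1.** *Under Assumptions 1 and 3, for each fixed $k$,*
$$\mathrm E\big|\widetilde\lambda_k^{1/2}-\lambda_k^{1/2}\big|\le C_k/N. \tag{3.1}$$
*Consequently,*
$$\frac{N^{2/3}\{\widetilde\lambda_1-(1+\sqrt{y_N})^2\}}{y^{-1/6}(1+\sqrt y)^{4/3}}\ \Rightarrow\ TW_1. \tag{3.2}$$
*The rate in (3.1) is optimal: $\mathrm E|h(\widehat R_n)-\lambda_k^{1/2}|\ge c/N$ for every $R$ and every measurable $h$.*

Note that $\widetilde R_n=\widehat R_n$ when $R=I_p$. Thus (3.2) extends the Gaussian case of [5, 20] to all $R$.

## 4. Central limit theorems of linear spectral statistics under Gaussian structure

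For a test function $g$, put
$$\widehat g(k)=\frac1\pi\int_0^\pi g(1+y+2\sqrt y\cos\theta)\cos k\theta\,d\theta,\qquad g^\circ(x)=g(x)-\frac{\widehat g(1)}{\sqrt y}(x-1).$$
Define the LSS and the smoothed LSS by
$$L_g=\sum_{i=1}^pg(\widetilde\lambda_i),\qquad \overline L_g=\mathrm E_\gamma\operatorname{tr}g^\circ\big[(I_p+D_\gamma)\widetilde R_n(I_p+D_\gamma)R^{-1}\big].$$
Here $\mathrm E_\gamma$ averages over $\gamma\sim N_p\big(0,N^{-1}(I_p+\widetilde R_n\circ R^{-1})^{-1}\big)$ with the data fixed. Both statistics are functions of $\widehat R_n$ and $R$.

**Theorem 4.1.** *Under Assumptions 1, 3 and 4,*
$$\overline L_g=\sum_{i=1}^pg^\circ(\lambda_i)+o_P(1).$$
*For finitely many test functions, the variables $\overline L_g-p\int g\,dF^{y_N}$ therefore converge jointly to a Gaussian vector $(X_g)$ with*
$$\mathrm EX_g=\sum_{k\ge1}\widehat g(2k),\qquad \operatorname{Cov}(X_g,X_h)=2\sum_{k\ge2}k\,\widehat g(k)\widehat h(k).$$

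The proof shows that a single draw of $\gamma$ computes $\overline L_g$ up to $o_P(1)$.

Two quantities govern whether smoothing is needed. With $H_0=I_p+R\circ R^{-1}$, let
$$\omega_1=N^{-2}\operatorname{tr}\big[\{(R\circ H_0^{-1})R^{-1}\}^2\big],\qquad \omega_2=N^{-2}\operatorname{tr}\big[\{(R^{-1}\circ H_0^{-1})R\}^2\big].$$

**Theorem 4.2.** *Suppose that Assumptions 1, 3 and 4 hold and that $\omega_1\to0$.*

*(1) If $\omega_2\to0$, then*
$$L_g=\sum_{i=1}^pg^\circ(\lambda_i)-2\widehat g(2)+o_P(1). \tag{4.1}$$
*Hence the variables $L_g-p\int g\,dF^{y_N}$ converge jointly to $(X_g-2\widehat g(2))$.*

*(2) For $g(x)=x^2$, with no condition on $\omega_2$,*
$$L_g=\sum_{i=1}^pg^\circ(\lambda_i)-2y+\omega_2+o_P(1). \tag{4.2}$$
*Since $\widehat g(2)=y$ here, the condition $\omega_2\to0$ in (1) is necessary.*

**Example 4.1.**

* (a) We have $\omega_1\le y_N\|R^{-1}\|/N$ and $\omega_2\le y_N\|R\|\|R^{-1}\|/N$. So (4.1) holds whenever the condition number of $R$ is $o(n)$.
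* (b) If $R$ is block diagonal with largest block size $o(n)$, then $\omega_1,\omega_2\to0$, however ill conditioned the blocks are. This covers Scenario 2.
* (c) In Scenario 1, $\omega_1\to0$ and $\omega_2\to y^2\rho^2/(2-\rho)^2>0$. The condition number is of order $n$, so the order in (a) is sharp.

## 5. Linear spectral statistics under elliptical structure

Under Assumption 2 the law of $(\lambda_i)$ depends on the radial distribution but not on $\Sigma$; see [12] for the corresponding CLT. An expansion in terms of $(\lambda_i)$ therefore again gives a limit free of $R$.

**Theorem 5.1.** *Suppose that Assumptions 2, 3 and 4 hold with $y\ne1$. For every sequence $R$,*
$$\sum_i\big(\widetilde\lambda_i^{1/2}-\lambda_i^{1/2}\big)^2=O_P(1),$$
*and the M-P law holds in probability. If $y<1$, then for every sequence $R$,*
$$-\log\det(\widetilde R_nR^{-1})=\sum_{i=1}^p(\lambda_i-1-\log\lambda_i)-y_N+o_P(1). \tag{5.1}$$
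*The expansions (4.1) and (4.2) hold under the same conditions on $\omega_1,\omega_2$ as in Theorem 4.2.*

**Remark 5.1.** Theorems 3.1 and 4.1 are proved for Gaussian data only. All our proofs use rotation invariance, so they do not cover the independent component structure of [8].

## 6. An application

Consider the problem
$$H_0:R=R_0\quad\text{versus}\quad H_1:R\ne R_0,$$
with unknown means and variances. Compute $\widetilde R_n$, $\overline L_g$ and $\omega_i$ with $R_0$ in place of $R$, and put
$$T_L=-\log\det(\widetilde R_nR_0^{-1}),\qquad T_S=\operatorname{tr}(\widetilde R_nR_0^{-1}-I_p)^2.$$
Maximizing the Gaussian likelihood under $H_0$ is the problem (1.2), and $\operatorname{tr}\widetilde R_nR_0^{-1}=p$. Hence $nT_L$ is minus twice the log likelihood ratio. Rao's score statistic is $nT_S/2$ [18].

**Theorem 6.1.** *Suppose that Assumptions 1 and 3 and $H_0$ hold.*

*(1) If $y<1$, then (5.1) holds, and for every sequence $R_0$,*
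$$\frac{T_L-p-(N-p-\frac12)\log(1-y_N)+y_N}{\{-2\log(1-y_N)-2y_N\}^{1/2}}\Rightarrow N(0,1).$$

*(2) For every $y$ and every sequence $R_0$,*
$$\frac{\overline L_{x^2}-p-p(p+1)/N}{2y_N}\Rightarrow N(0,1).$$

*(3) If $\omega_1\to0$, in particular if $n\lambda_{\min}(R_0)\to\infty$, then*
$$\frac{T_S-p(p-1)/N-\omega_2}{2y_N}\Rightarrow N(0,1).$$

Since the sequence $R_0$ is arbitrary, the convergence in (1) and (2) is uniform over all positive definite correlation matrices. Part (1) says that the critical values of Jiang and Yang [15] for $R_0=I_p$ are valid for every $R_0$. In (2) and (3) the second term of (1.1) has disappeared. A largest-root test for every $R_0$ follows from (3.2).

## 7. Proofs of the theorems and examples

### 7.1. Some preparatory work

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\langle Y,Z\rangle=\operatorname{tr}YZ^\top$. Assumption 1 is in force except in Section 7.7. Then
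$$[\operatorname{diag}\Sigma]^{-1/2}S_n[\operatorname{diag}\Sigma]^{-1/2}=R^{1/2}XX^\top R^{1/2},$$
where $X$ is $p\times N$ with i.i.d. $N(0,1/N)$ entries. The matrix $W=XX^\top$ has eigenvalues $\lambda_i$.

We quote the following facts.

* **(F1)** The M-P law holds almost surely for $W$, and its extreme nonzero eigenvalues converge to $(1\pm\sqrt y)^2$ [3]. The limit (3.2) holds with $\lambda_1$ in place of $\widetilde\lambda_1$ [16].
* **(F2)** The variables $\operatorname{tr}g(W)-p\int g\,dF^{y_N}$ are jointly asymptotically normal, with means $\sum_{k\ge1}\widehat g(2k)$ and covariances $2\sum_{k\ge1}k\widehat g(k)\widehat h(k)$ [2].
* **(F3)** If $R=I_p$, then $\operatorname{tr}g(\widehat R_n)-p\int g\,dF^{y_N}$ is asymptotically normal with mean $\sum_{k\ge1}\widehat g(2k)-2\widehat g(2)$ [10, 23].
* **(F4)** Under a density proportional to $e^{-\Phi}$ with $\nabla^2\Phi\succ0$, we have $\operatorname{Var}h\le\mathrm E\,\nabla h^\top(\nabla^2\Phi)^{-1}\nabla h$, and all marginals are log-concave [6].
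* **(F5)** If $z$ has density $\varphi$ relative to the standard Gaussian law, it can be coupled to a standard Gaussian $z'$ with $\mathrm E|z-z'|^2\le\mathrm E|\nabla\log\varphi(z)|^2$. This combines the logarithmic Sobolev and Talagrand inequalities [4].

**The conditional law.** Put $A(b)=R^{-1/2}D_bR^{1/2}$. Write $R^{1/2}X=D_s\Theta$, where $s_i>0$ and $\Theta$ has unit rows, so that $\widehat R_n=\Theta\Theta^\top$. Define
$$\widetilde X=R^{-1/2}D_r\Theta,\qquad \mathcal Lb=A(b)\widetilde X,\qquad Q=\widetilde R_n\circ R^{-1},\qquad H=N(I_p+Q).$$
These are functions of $\Theta$. The matrix $\widetilde X\widetilde X^\top$ has eigenvalues $\widetilde\lambda_i$. We have $\mathcal L^*\mathcal L=Q$, and (1.3) gives $Q\mathbf 1=\mathbf 1$ and $\|\widetilde X\|_F^2=p$. With $d_i=s_i/r_i$ and $a=d-\mathbf 1$,
$$X=\mathcal Ld=\widetilde X+\mathcal La.$$
The range of $\mathcal L$ is $\mathcal V=\{A(b)X:b\in\mathbb R^p\}$. Let $\Pi=\mathcal LQ^{-1}\mathcal L^*$ be the orthogonal projection onto $\mathcal V$. Then
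$$\mathcal C:=\mathcal LH^{-1}\mathcal L^*\preceq\Pi/N,\qquad \operatorname{tr}\mathcal C\le y_N. \tag{7.1}$$

A subscript $\Theta$ denotes conditioning on $\Theta$. By polar coordinates in each row, the conditional density of $d$ on $(0,\infty)^p$ is proportional to $e^{-\Phi}$, where
$$\Phi=\tfrac N2d^\top Qd-(N-1)\sum_i\log d_i.$$
Using $Q\mathbf 1=\mathbf 1$, we find
$$\nabla\Phi=Ha-w,\qquad w_i=\frac{Na_i^2-1}{d_i},\qquad \nabla^2\Phi=NQ+(N-1)D_d^{-2}. \tag{7.2}$$
Keeping one term of the Hessian at a time in (F4) gives
$$\operatorname{Var}_\Theta\psi(X)\le\frac{\mathrm E_\Theta\|\Pi\nabla\psi(X)\|_F^2}N,\qquad \operatorname{Var}_\Theta h(d)\le\frac{\sum_i\mathrm E_\Theta\, d_i^2(\partial_ih)^2}{N-1}. \tag{7.3}$$

**Lemma 7.1.** *The following hold uniformly in $\Theta$ and $R$.*

1. *For fixed $q\ge1$, $\mathrm E_\Theta|a_i|^q\le C_qN^{-q/2}$ and $\mathrm E_\Theta d_i^{-q}\le C_q$. Hence $\mathrm E_\Theta\, w^\top H^{-1}w\le C$.*
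2. *There is a vector $\gamma$, conditionally $N_p(0,H^{-1})$, with $\mathrm E_\Theta(a-\gamma)^\top H(a-\gamma)\le C$.*
3. *There is $\delta>0$ such that $\mathrm P_\Theta(b^\top a\ge0)\ge\delta$ for all $b\in\mathbb R^p$.*

*Proof.* (1) Let $\bar d_i=\mathrm E_\Theta d_i$, and let $G$ be a gamma variable with shape $N$ and mean one. By (F4), the density of $d_i/\bar d_i$ is $t^{N-1}$ times a log-concave function. Its ratio to the density of $G$ is therefore log-concave, so the set where the ratio exceeds one is an interval. The two means are equal. Subtracting from a convex function $\varphi$ its chord over that interval gives
$$\mathrm E_\Theta\varphi(d_i/\bar d_i)\le\mathrm E\varphi(G).$$
This yields both moment bounds for $d_i/\bar d_i$. It also shows that
$$\theta_i:=(1-1/N)\,\bar d_i\,\mathrm E_\Theta d_i^{-1}\in[1-1/N,1].$$

It remains to locate $\bar d_i$. The identity $\mathrm E_\Theta\nabla\Phi=0$ reads $(Q\bar d)_i=\theta_i/\bar d_i$. Hence
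$$\sum_i\frac{(\bar d_i-1)(\bar d_i-\theta_i)}{\bar d_i}=-(\bar d-\mathbf 1)^\top Q(\bar d-\mathbf 1)\le0.$$
Each summand is at least $-N^{-2}$, so each is at most $pN^{-2}$. This forces $|\bar d_i-1|\le CN^{-1/2}$. The last assertion follows from $\mathrm E_\Theta w_i^2\le C$ and $H\succeq NI_p$.

(2) Apply (F5) to $z=H^{1/2}a$. By (7.2), $\nabla\log\varphi=H^{-1/2}w$.

(3) We may assume $b^\top H^{-1}b=1$. Put $\zeta=b^\top a$ and $\chi=b^\top H^{-1}w$. Since $\zeta-\chi=b^\top H^{-1}\nabla\Phi$, integration by parts gives
$$\mathrm E_\Theta(\zeta-\chi)\varphi(\zeta)=\mathrm E_\Theta\varphi'(\zeta)$$
for bounded Lipschitz $\varphi$. By (1), $|\mathrm E_\Theta\chi|\le C$. Also $|H^{-1}b|^2\le1/N$, and $\partial_iw_i=N-(N-1)d_i^{-2}$ satisfies $\mathrm E_\Theta d_i^2(\partial_iw_i)^2\le CN$. So (7.3) gives $\operatorname{Var}_\Theta\chi\le C/N$.

The solutions of Stein's equation for half-lines are Lipschitz and bounded by one [7]. Hence $\zeta-\mathrm E_\Theta\chi$ is within $CN^{-1/2}$ of $N(0,1)$ in Kolmogorov distance, which proves (3). ∎

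**The position of $\mathcal V$.** Let $\nu=\min(p,N)$ and write $X=\sum_{i\le\nu}\sigma_iu_iv_i^\top$ with $\sigma_i=\lambda_i^{1/2}$. We may take $(u_i)_{i\le p}$ and $(v_j)_{j\le N}$ to be independent Haar bases, independent of $\sigma$. Let $\mathrm E_\sigma$ average over the bases, and put $\pi_{ij}=\|\Pi(u_iv_j^\top)\|_F^2$.

**Lemma 7.2.** *Let $2\le m\le\nu$ and $\kappa=\sigma_1/\sigma_m$. For distinct $i,j\le m$,*
$$\mathrm E_\sigma\pi_{ij}\le\frac{\kappa^2p}{m(m-1)},\qquad \mathrm E_\sigma\Big(\sum_{l\le N}\pi_{il}+\sum_{l\le p}\pi_{li}\Big)\le\frac{2\kappa^2p}m. \tag{7.4}$$
*For numbers $t_i$ not depending on the bases,*
$$\mathrm E_\sigma\Big\|\Pi\sum_{i\le m}t_iu_iv_i^\top\Big\|_F^2\le\frac1{\sigma_m^2}\Big\{\frac1m\Big(\sum_{i\le m}t_i\sigma_i\Big)^2+\frac{2p}{m^2}\sum_{i\le m}t_i^2\sigma_i^2\Big\}. \tag{7.5}$$

*Proof.* Let $T=I_N+\sum_{i\le m}(\sigma_i/\sigma_m-1)v_iv_i^\top$. The matrix $X^\flat=XT^{-1}$ is $X$ with its first $m$ singular values replaced by $\sigma_m$. Define $\mathcal V^\flat$, $\Pi^\flat$ and $\pi^\flat_{ij}$ from $X^\flat$. Since $\mathcal V=\mathcal V^\flat T$ and $T\succeq I_N$,
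$$\|\Pi Z\|_F=\sup_{0\ne B\in\mathcal V^\flat}\frac{\langle BT,Z\rangle}{\|BT\|_F}\le\|\Pi^\flat(ZT)\|_F.$$
In particular $\pi_{ij}\le\kappa^2\pi^\flat_{ij}$ for all $i\le p$ and $j\le N$.

Let $U=(u_1,\dots,u_m)$ and $V=(v_1,\dots,v_m)$. For orthogonal $O$, replacing $(U,V)$ by $(UO,VO)$ preserves the law of the bases and leaves $X^\flat$ unchanged. Taking $O$ to be a permutation and using $\sum_{i,j}\pi^\flat_{ij}=p$ proves (7.4).

For $Z=\sum_{i\le m}t_iu_iv_i^\top$, we have $ZT=UMV^\top$ with $M=\operatorname{diag}(t_i\sigma_i/\sigma_m)$. We may replace $M$ by $OMO^\top$, with $O$ Haar and independent of everything else. The scalar part of $M$ contributes at most $(\operatorname{tr}M)^2/m$. By Schur's lemma, the traceless part is centered and isotropic on the traceless symmetric matrices. That space has dimension at least $m^2/2$ and $\Pi^\flat$ has rank $p$, so this part contributes at most $2p\|M\|_F^2/m^2$. ∎

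### 7.2. Proof of Theorem 2.1 and Example 2.1

By Mirsky's inequality for singular values,
$$\sum_i\big(\widetilde\lambda_i^{1/2}-\lambda_i^{1/2}\big)^2\le\|X-\widetilde X\|_F^2=a^\top Qa\le a^\top Ha/N.$$
Lemma 7.1(2) gives $\mathrm E_\Theta\, a^\top Ha\le(\sqrt p+C)^2$, which proves the bound. By (7.3), $\operatorname{Var}_\Theta\|X-\widetilde X\|_F\le1/N$. Hence $\mathrm P(\|X-\widetilde X\|_F>N^{1/4})\le CN^{-3/2}$. The Borel–Cantelli lemma gives $p^{-1}\|X-\widetilde X\|_F^2\to0$ almost surely, and (F1) completes the proof.

In Example 2.1, $\widehat R_nR^{-1}$ has the spectrum of $BW_0B^\top$, where $B=\Gamma^{-1}D_s^{-1}\Gamma$ and $W_0$ is orthogonally similar to $W$. The matrix $B$ has identically distributed $3\times3$ diagonal blocks. In the first block,
$$B_{32}-B_{31}=c(s_1^{-1}-s_2^{-1})/\epsilon,$$
where $Ns_1^2$ and $Ns_2^2$ are independent $\chi^2_N$ variables. Since $N\epsilon^2\to0$, the norm of this block tends to infinity in probability. So all but $o_P(p)$ blocks have norm above any given constant. The claim follows from $BW_0B^\top\succeq\lambda_pBB^\top$ and (F1). ∎

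### 7.3. Proof of Theorem 3.1

Let $\psi(Y)$ be the sum of the $k$ largest singular values of $Y$. This function is convex. For (3.1) it suffices to prove $\mathrm E|\psi(X)-\psi(\widetilde X)|\le C/N$ for each fixed $k$.

Take $m=\lfloor\nu/2\rfloor$. The moments of $\sigma_1$ are bounded. So are those of $1/\sigma_m$: Proposition 10.4 of [11], applied to the first $m$ rows of $X$, gives $\mathrm P(1/\sigma_m\ge2et)\le t^{-N/2}$ for $t\ge1$. Since $\nabla\psi(X)=\sum_{i\le k}u_iv_i^\top$, (7.5) and (7.3) yield
$$\mathrm E\|\Pi\nabla\psi(X)\|_F^2\le C/N,\qquad \mathrm E\operatorname{Var}_\Theta\psi(X)\le C/N^2. \tag{7.6}$$

**Upper bound for $\psi(\widetilde X)$.** By convexity, $\psi(X)\ge\psi(\widetilde X)+b^\top a$ for some $b$ depending only on $\Theta$. By Lemma 7.1(3), $\psi(X)\ge\psi(\widetilde X)$ with conditional probability at least $\delta$. Chebyshev's inequality then gives
$$\psi(\widetilde X)\le\mathrm E_\Theta\psi(X)+\{\operatorname{Var}_\Theta\psi(X)/\delta\}^{1/2}.$$
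Together with (7.6), this yields
$$\mathrm E\{\psi(\widetilde X)-\psi(X)\}_+\le C/N. \tag{7.7}$$

**Lower bound for $\psi(\widetilde X)$.** We shall integrate by parts in $d$ and in $X$, which is justified as follows. The function $\psi$ is smooth, and $\kappa$ is locally Lipschitz, outside $\{\sigma_k=\sigma_{k+1}\}\cup\{\sigma_m=0\}$. This set is semialgebraic of codimension two. The matrices that can be moved into it by changing one entry of $X$, or one $d_i$, form a set of codimension at least one. So almost every coordinate line avoids it. Moreover $\nabla\psi$ is bounded and $\nabla^2\psi\succeq0$. Monotone convergence along lines therefore shows that the pure second derivatives are integrable, and they dominate the mixed ones.

By convexity, $\psi(X)-\psi(\widetilde X)\le\langle\nabla\psi(X),\mathcal La\rangle$. Substitute $a=H^{-1}(\nabla\Phi+w)$ and integrate by parts in $d$:
$$\begin{aligned}\mathrm E\{\psi(X)-\psi(\widetilde X)\}&\le\mathrm E\operatorname{tr}\{\mathcal C\nabla^2\psi(X)\}+\mathrm E\langle\nabla\psi(X),\mathcal LH^{-1}w\rangle\\&\le N^{-1}\mathrm E\operatorname{tr}\{\Pi\nabla^2\psi(X)\}+C/N.\end{aligned} \tag{7.8}$$
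The last step uses (7.1), the Cauchy–Schwarz inequality, (7.6) and Lemma 7.1(1).

Write $Z_{ij}=u_i^\top Zv_j$, and set $Z_{ij}=0$ and $\sigma_j=0$ when an index is out of range. Second-order perturbation theory for $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ gives
$$\begin{aligned}\nabla^2\psi(X)[Z,Z]&=\sum_{i\le k}\Big\{\sum_{j>k}\frac{(Z_{ij}+Z_{ji})^2}{2(\sigma_i-\sigma_j)}+\sum_{j\ne i}\frac{(Z_{ij}-Z_{ji})^2}{2(\sigma_i+\sigma_j)}\Big\}\\&\le\sum_{i\le k}\Big\{\sum_{k<j\le m}\frac{Z_{ij}^2+Z_{ji}^2}{\sigma_i-\sigma_j}+\frac2{\sigma_k-\sigma_m}\sum_j(Z_{ij}^2+Z_{ji}^2)\Big\}.\end{aligned}$$
Put $G=\sum_{i\le k<j\le m}(\sigma_i-\sigma_j)^{-1}$. Then $G\ge(m-k)/(\sigma_k-\sigma_m)$, and the first line shows that $\operatorname{tr}\nabla^2\psi\ge G$. Sum the second line over an orthonormal basis of $\mathcal V$ and apply (7.4):
$$\mathrm E_\sigma\operatorname{tr}(\Pi\nabla^2\psi)\le C\kappa^2G/N\le C\kappa^2\operatorname{tr}(\nabla^2\psi)/N.$$
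Gaussian integration by parts gives
$$\mathrm E\,\kappa^2\operatorname{tr}\nabla^2\psi=N\,\mathrm E\,\kappa^2\langle X,\nabla\psi\rangle-\mathrm E\langle\nabla\kappa^2,\nabla\psi\rangle=N\,\mathrm E\,\kappa^2\psi-2\,\mathrm E\frac{\sigma_1}{\sigma_m^2}\le CN.$$
Thus the right side of (7.8) is at most $C/N$. With (7.7), this proves (3.1). The limit (3.2) follows from (F1).

**Optimality.** The matrix $\widehat R_n$ is a function of $X/\|X\|_F$, which is independent of $\sqrt N\|X\|_F\sim\chi_{pN}$. The mean absolute deviation of $\chi_{pN}$ about any constant is at least $c$. Conditioning on $X/\|X\|_F$ gives
$$\mathrm E|h(\widehat R_n)-\sigma_k|\ge cN^{-1/2}\,\mathrm E(\sigma_k/\|X\|_F)\ge c/N.\qquad∎$$

### 7.4. Proof of Theorem 4.1

Let $f=g^\circ$ and $F(Y)=\operatorname{tr}f(YY^\top)$. Integration by parts against the M-P density gives $\int xg'\,dF^y=\widehat g(1)/\sqrt y$. Therefore
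$$\int xf'(x)\,dF^y(x)=0. \tag{7.9}$$
With $C_Y=C(1+\|Y\|)^C$, we also have
$$|\nabla^2F(Y)[Z,Z]|\le C_Y\|Z\|_F^2,\qquad |\nabla^3F(Y)[Z,Z,Z']|\le C_Y\|Z\|_F^2\|Z'\|. \tag{7.10}$$
For polynomial $f$ this is Hölder's inequality. For $f\in C_c^\infty$, $F$ equals $\frac12\operatorname{tr}\varphi\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ plus a constant, where $\varphi(t)=f(t^2)$. Fourier inversion and Duhamel's formula then reduce (7.10) to Hölder's inequality.

We first show that
$$\|\Pi\nabla F(X)\|_F^2=o_P(N). \tag{7.11}$$
We have $\nabla F(X)=\sum_it_iu_iv_i^\top$ with $t_i=2\sigma_if'(\sigma_i^2)$, so $|t_i|\le C_X\sigma_i$. By (7.9) and (F1), $\sum_it_i\sigma_i=o_P(N)$. Fix $\varepsilon\in(0,\frac12)$ and let $m=\lceil(1-\varepsilon)\nu\rceil$, so that $1/\sigma_m=O_P(1)$. The terms with $i>m$ have total squared norm at most $C_X^2\varepsilon N\sigma_m^2$. They contribute at most $C_X\varepsilon N\sigma_m^2$ in absolute value to $\sum_it_i\sigma_i$. Applying (7.5) to the other terms gives
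$$\mathrm E_\sigma\|\Pi\nabla F(X)\|_F^2\le CC_X^2\sigma_1^2\,\varepsilon N+o_P(N).$$
Since $\varepsilon$ is arbitrary, (7.11) follows.

Take $\gamma$ from Lemma 7.1(2), and put $\xi=\mathcal L\gamma$ and $\eta=\mathcal L(a-\gamma)$. Then
$$X=\widetilde X+\xi+\eta,\qquad \eta\in\mathcal V,\qquad \mathrm E\|\eta\|_F^2\le C/N. \tag{7.12}$$
Given $\Theta$, $\xi$ is centered Gaussian with covariance $\mathcal C$. So $\|\xi\|_F$ has bounded conditional moments, and $\overline L_g=\mathrm E_\Theta F(\widetilde X+\xi)$. By (7.10)–(7.12),
$$F(X)-F(\widetilde X+\xi)=\langle\Pi\nabla F(X),\eta\rangle+O_P(N^{-1})=o_P(1).$$

Since $\|X-\widetilde X\|_F=O_P(1)$, (7.10) shows that (7.11) also holds at $\widetilde X$. The Gaussian Poincaré inequality, (7.1) and (7.10) now give
$$\operatorname{Var}_\Theta F(\widetilde X+\xi)\le2N^{-1}\|\Pi\nabla F(\widetilde X)\|_F^2+O_P(N^{-1})=o_P(1).$$
Hence $\overline L_g=F(X)+o_P(1)$. The CLT follows from (F2), because $\int f\,dF^{y_N}=\int g\,dF^{y_N}$, $\widehat f(1)=0$, and $\widehat f(k)=\widehat g(k)$ for $k\ge2$. ∎

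### 7.5. Proof of Theorem 4.2 and Example 4.1

Let $\langle A,B\rangle_0=\operatorname{tr}AB^\top+\operatorname{tr}AB$. Since $\|A(b)\|_F^2=b^\top(R\circ R^{-1})b$ and $\operatorname{tr}A(b)^2=|b|^2$, we have $\langle A(b),A(b)\rangle_0=b^\top H_0b$. Let $A_l=A(h_l)$, where $h_1,\dots,h_p$ are the columns of $H_0^{-1/2}$. These matrices are orthonormal for $\langle\cdot,\cdot\rangle_0$, and $\|A_l\|_F\le1$. Put
$$P_1=\frac1N\sum_lA_lA_l^\top=\frac{R^{-1/2}(R\circ H_0^{-1})R^{-1/2}}N,\qquad P_2=\frac1N\sum_lA_l^\top A_l=\frac{R^{1/2}(R^{-1}\circ H_0^{-1})R^{1/2}}N.$$
Then $\operatorname{tr}P_i\le y_N$ and $\operatorname{tr}P_i^2=\omega_i$.

**Step 1: the covariance of $\xi$.** Define $Jb=\sum_lb_lA_lX$, so that $J=\mathcal LD_dH_0^{-1/2}$. Let $\mathcal C_1=JJ^*/N$. We claim that
$$\|\mathcal C-\mathcal C_1\|_1=o_P(1). \tag{7.13}$$
Put $\mathcal E=H_0^{-1/2}(I_p+D_dQD_d)H_0^{-1/2}-I_p$. Its entries are $\operatorname{tr}\{A_k(W-I_p)A_l^\top\}$, so
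$$\mathrm E\|\mathcal E\|_F^2\le\frac2N\sum_{k,l}\|A_l^\top A_k\|_F^2=2N\omega_1.$$
Consider the intermediate operator
$$\mathcal C_2=N^{-1}J(I_p+\mathcal E)^{-1}J^*=N^{-1}\mathcal L(D_d^{-2}+Q)^{-1}\mathcal L^*.$$
By Lemma 7.1(1), $\max_i|a_i|=o_P(1)$. Hence $\pm(\mathcal C-\mathcal C_2)\preceq o_P(1)\,\mathcal C$, and $\|\mathcal C-\mathcal C_2\|_1=o_P(1)$.

Since $J^*J\preceq I_p+\mathcal E$, the map $J_0=J(I_p+\mathcal E)^{-1/2}$ is a contraction. As $\mathcal C_1-\mathcal C_2=J_0\mathcal EJ_0^*/N$, we get $\|\mathcal C_1-\mathcal C_2\|_1\le\sqrt p\,\|\mathcal E\|_F/N=o_P(1)$. This proves (7.13).

**Step 2: the fourth moment of $\xi$.** Let $q=\mathrm E_\Theta\operatorname{tr}(\xi\xi^\top)^2$. Given $\Theta$, write $\xi=\sum_lz_lB_l$ with i.i.d. standard normal $z_l$. Wick's formula gives
$$q=\|\mathrm E_\Theta\xi\xi^\top\|_F^2+\|\mathrm E_\Theta\xi^\top\xi\|_F^2+\sum_{k,l}\operatorname{tr}(B_l^\top B_k)^2.$$
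The last sum is at most $\sum_{k,l}\|B_l^\top B_k\|_F^2=\|\mathrm E_\Theta\xi\xi^\top\|_F^2$ in absolute value.

The two expectations are the partial traces of $\mathcal C$, and partial traces contract the trace norm. By (7.13), up to $o_P(1)$ in trace norm, they equal $N^{-1}\sum_lA_lWA_l^\top$ and $X^\top P_2X$. The first lies between $0$ and $\lambda_1P_1$, so its Frobenius norm is $o_P(1)$. For the second, $\|X^\top P_2X\|_F=\|P_2^{1/2}WP_2^{1/2}\|_F$ and
$$\mathrm E\|P_2^{1/2}(W-I_p)P_2^{1/2}\|_F^2=\{(\operatorname{tr}P_2)^2+\omega_2\}/N\to0.$$
Therefore
$$q=\omega_2+o_P(1). \tag{7.14}$$

**Step 3: the second-order term is free of $R$.** Let $\Psi(Y)=\operatorname{tr}\{\mathcal C\nabla^2F(Y)\}$. By (7.10) and (7.13), $\Psi(X)=\Psi_1(X)+o_P(1)$, where
$$\Psi_1(X)=N^{-1}\sum_l\nabla^2F(X)[A_lX,A_lX].$$
By (7.10), $\|\nabla\Psi_1(X)\|_F\le C(1+\|X\|)^C$. The Poincaré inequality gives $\operatorname{Var}\Psi_1(X)=O(1/N)$.

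The quadratic form $A\mapsto\mathrm E\nabla^2F(X)[AX,AX]$ on $p\times p$ matrices is invariant under orthogonal conjugation. It therefore equals
$$\alpha\langle A,A\rangle_0+\beta(\operatorname{tr}A)^2+\beta'\|A-A^\top\|_F^2,$$
with coefficients depending only on $f$, $p$ and $N$. For antisymmetric $A$ we have $(I+tA)^\top(I+tA)=I+t^2A^\top A$, so the form equals $2\|A\|_F^2\,p^{-1}\mathrm E\operatorname{tr}Wf'(W)$. By (7.9), $\beta'\to0$.

The identity matrix lies in the span of the $A_l$, and $\operatorname{tr}A=\frac12\langle A,I_p\rangle_0$. Parseval's identity gives $\sum_l(\operatorname{tr}A_l)^2=p/2$. Hence
$$\Psi(X)=2b_n+o_P(1),\qquad 2b_n=(\alpha+\beta/2)\,y_N, \tag{7.15}$$
and $b_n$ does not depend on $R$.

**Step 4: interpolation.** Let $\phi(t)=\mathrm E_\Theta F(\widetilde X+\sqrt t\,\xi)$. Then $\phi(1)=\overline L_g$, and $\phi(0)=L_g$ because $\sum_i\widetilde\lambda_i=p$. Also
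$$\phi'(t)=\tfrac12\mathrm E_\Theta\Psi(\widetilde X+\sqrt t\,\xi).$$
By (7.1) and (7.10),
$$|\Psi(Y)-\Psi(Y')|\le y_N(C_Y+C_{Y'})\|Y-Y'\|. \tag{7.16}$$
So $\Psi(\widetilde X+\xi)$ is within $o_P(1)$ of $\Psi(X)$, by (7.12). It is also within $o_P(1)$ of its conditional mean, by the Poincaré inequality. Thus $\phi'(1)=b_n+o_P(1)$.

Suppose that $\omega_2\to0$. Then $\mathrm E_\Theta\|\xi\|^4\le q=o_P(1)$, and (7.16) gives $\sup_{t\le1}|\phi'(t)-\phi'(1)|=o_P(1)$. Hence $L_g=\overline L_g-b_n+o_P(1)$. This applies in particular to $R=I_p$, where $\omega_1=\omega_2=p/(4N^2)$. Comparing Theorem 4.1 with (F3) in that case shows that $b_n\to2\widehat g(2)$. This proves (4.1).

For $g(x)=x^2$, $\phi$ is a quadratic polynomial in $t$ with leading coefficient $q$. Therefore
$$\phi(1)-\phi(0)=\phi'(1)-q=2y-\omega_2+o_P(1),$$
which proves (4.2). ∎

**Proof of Example 4.1.** (a) Since $H_0^{-1}\preceq I_p$, the Schur product theorem gives $R\circ H_0^{-1}\preceq I_p$ and $R^{-1}\circ H_0^{-1}\preceq\|R^{-1}\|I_p$. Now use $\omega_i\le y_N\|P_i\|$.

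(b) Each $A_l$ is supported on one block. So $P_i$ is block diagonal, and its block of size $p_j$ has trace at most $p_j/N$. Hence $\omega_i\le\sum_jp_j^2/N^2\to0$.

(c) By (a), $\omega_1\to0$. The matrix $H_0$ has eigenvalue $2$ on $\mathbf 1$ and $(2-\rho)/(1-\rho)+O(1/p)$ on $\mathbf 1^\perp$. The off-diagonal entries of $R^{-1}$ and $H_0^{-1}$ are $O(1/p)$. Hence
$$R^{-1}\circ H_0^{-1}=\{(2-\rho)^{-1}+o(1)\}I_p+O(p^{-2})\mathbf 1\mathbf 1^\top.$$
The limit of $\omega_2$ follows from $N^{-2}\operatorname{tr}R^2\to y^2\rho^2$. ∎

### 7.6. Proof of Theorem 6.1

We have $\operatorname{tr}W=d^\top Qd$ and $\log\det W=-T_L+2\sum_i\log d_i$. Since $Q\mathbf 1=\mathbf 1$,
$$\sum_i(\lambda_i-1-\log\lambda_i)-T_L=a^\top Qa+2\sum_i(a_i-\log d_i).$$
Now $|2(a_i-\log d_i)-a_i^2|\le|a_i|^3(1+d_i^{-1})$. By Lemma 7.1(1), the right side of the display is $a^\top Ha/N+O_P(N^{-1/2})$. Since $\gamma^\top H\gamma\sim\chi^2_p$, Lemma 7.1(2) gives $(a^\top Ha)^{1/2}=\sqrt p+O_P(1)$. This proves (5.1) for Gaussian data.

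By Theorem 3.1 of [1], $\sum_i(\lambda_i-1-\log\lambda_i)-p-(N-p)\log(1-y_N)$ is asymptotically normal with mean $-\frac12\log(1-y)$ and variance $-2\log(1-y)-2y$. Part (1) follows.

For $g(x)=x^2$ we have $\widehat g(2)=y$, $\widehat g(k)=0$ for $k>2$, and $T_S=L_g-p$. Parts (2) and (3) follow from Theorem 4.1 and (4.2). ∎

### 7.7. Proof of Theorem 5.1

We compare the elliptical sample with a Gaussian one. The role of $W$ is now played by the sample covariance matrix $W'$ of the vectors $\varrho_j\mathbf x_j$, whose law is orthogonally invariant.

**Coupling.** Write $\mathbf x_j=\mathbf z_j/|\mathbf z_j|$ with $\mathbf z_j$ standard Gaussian, and let $W$ be the sample covariance matrix of the $\mathbf z_j$. Assumption 2 and a union bound give $\max_j\big|\varrho_j/|\mathbf z_j|-1\big|=o_P(1)$. Hence $\|W'-W\|=o_P(1)$.

Both traces are $p+O_P(1)$. Multiply $W'$ by $\operatorname{tr}W/\operatorname{tr}W'=1+O_P(1/N)$. This does not change $\widetilde R_n$, and it moves each $\lambda_i^{1/2}$ by $O_P(1/N)$. It changes the sums on the right of (4.1), (4.2) and (5.1) by $o_P(1)$, because $g^\circ$ and $x-1-\log x$ both satisfy (7.9).

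Now keep the two spectra and give them common, independent Haar bases:
$$X=\sum_{i\le\nu}\sigma_iu_iv_i^\top,\qquad X'=\sum_{i\le\nu}\sigma_i'u_iv_i^\top=XT,\qquad T=I_N+\sum_{i\le\nu}(\sigma_i'/\sigma_i-1)v_iv_i^\top.$$
By orthogonal invariance, this preserves the law of each model. We have $\|X'\|_F=\|X\|_F$. Since $y\ne1$, $1/\sigma_\nu=O_P(1)$, and so $\|T-I_N\|=o_P(1)$. If $t$ is a function of the two spectra with $\sum_it_i\sigma_i=0$, then (7.5) with $m=\nu$ gives
$$\Big\|\Pi\sum_it_iu_iv_i^\top\Big\|_F=O_P\big(\max_i|t_i|\big). \tag{7.17}$$
In particular, $\|\Pi\{X(T^2-I_N)\}\|_F=o_P(1)$.

**Stability of the normalization.** For $Y=X,X'$, problem (1.2) amounts to minimizing
$$\ell_Y(e)=\tfrac12\|Y+A(e)Y\|_F^2-\sum_i\log(1+e_i).$$
Let $b,b'$ be the minimizers, and put $Z=A(b)X$ and $Z'=A(b')X$. The normalized matrices are $\widetilde X=X+Z$ and $\widetilde X'=X'+Z'T$. For $B=A(e)X\in\mathcal V$,
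$$|\ell_{X'}(e)-\ell_X(e)|=\big|\langle X(T^2-I_N),B\rangle+\tfrac12\langle B(T^2-I_N),B\rangle\big|\le o_P(1)(1+\|B\|_F^2),$$
uniformly in $e$. The convexity of $-\log$ and the inequality $\ell_{X'}(b')\le\ell_{X'}(b)$ give
$$\tfrac12\|Z'-Z\|_F^2\le\ell_X(b')-\ell_X(b)\le o_P(1)(1+\|Z\|_F^2+\|Z'\|_F^2).$$
By Section 7.2, $\|Z\|_F=O_P(1)$. Hence $\|Z'-Z\|_F=o_P(1)$ and $\|\widetilde X'-X'\|_F=O_P(1)$. Mirsky's inequality gives the first assertion and the M-P law.

The two minima also differ by $o_P(1)$. For $y<1$, in either model,
$$2\min\ell_Y-\|Y\|_F^2=-\sum_i\log\widetilde\lambda_i-\sum_i(\lambda_i-1-\log\lambda_i).$$
So (5.1) follows from the Gaussian case in Section 7.6.

**Linear spectral statistics.** By Taylor's formula,
$$F(\widetilde X')-F(X')=\langle\nabla F(X')T,Z'\rangle+\int_0^1(1-t)\nabla^2F(X'+tZ'T)[Z'T,Z'T]\,dt.$$
The same formula holds for $F(\widetilde X)-F(X)$, with $(X,Z,I_N)$ in place of $(X',Z',T)$. By (7.10), the two integrals differ by $o_P(1)$.

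For the linear terms, write $\nabla F(X)=\theta X+M$ and $\nabla F(X')T=\theta'X+M'$, with $M$ and $M'$ orthogonal to $X$. All these matrices are diagonal in the common bases. By (7.9), $\theta,\theta'=o_P(1)$. Also $\|M\|=O_P(1)$ and $\|M'-M\|=o_P(1)$. So (7.17) gives $\|\Pi M\|_F=O_P(1)$ and $\|\Pi(M'-M)\|_F=o_P(1)$.

Finally, $\|\widetilde X\|_F^2=\|\widetilde X'\|_F^2=p$ implies that $\langle X,Z\rangle=O_P(1)$ and $\langle X,Z'\rangle=\langle X',Z'T\rangle+o_P(1)=O_P(1)$. The linear terms therefore differ by $o_P(1)$, and
$$F(\widetilde X')-F(X')=F(\widetilde X)-F(X)+o_P(1).$$
Thus (4.1) and (4.2) carry over. ∎
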